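\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=24mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\norm}[1]{\lVert #1\rVert_\infty}
\newcommand{\sub}{\overline\beta}
\newcommand{\super}{\underline\beta}

\title{Overbidding from Unbiased Noise:\\ Stochastic Payoff-Gradient Learning in M\"obius Pricing Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

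\begin{document}
\maketitle

\begin{abstract}
We determine the limit of stochastic payoff-gradient learning on a fine grid of types in M\"obius pricing games, a class that contains first-price auctions and Bertrand competition with private costs. The gradient errors are centered and independent, and their accumulated size at each type tends to zero. Nevertheless they need not average out. With $N$ grid types, step $h$, error variance $s^2$ and a vanishing slope floor, the iterates have a deterministic limit whenever $Nhs^2\to\theta<\infty$. The limit solves the learning equation with one additional term, which we compute exactly and which depends on the error distribution only through its variance. Its long-run state is explicit. In a first-price auction in which value $v$ wins with probability $Q(v)$, the learned bid is $v-Q(v)^{-1}\int_0^v(Q-\theta)^+$. Thus for $\theta>0$ all positive values overbid, and for $\theta\ge1$ every bidder bids her value, whatever the value distribution and the number of bidders. Among all schemes with $hs^2\to0$, the noise-free rest point is learned if and only if $Nhs^2\to0$. The proof compares the iterates with stationary systems of interacting Brownian motions and controls the comparison error by a last-passage bound.
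\end{abstract}

\tableofcontents

%=====================================================================
\section{Introduction}\label{sec:intro}
%=====================================================================

An algorithm that learns to bid or to set prices usually has to estimate its payoff gradient. The customary view is that unbiased estimation errors are harmless when steps are small: they make the strategy fluctuate around the path of exact gradient play without displacing that path. This view is what allows a convergence theorem for a deterministic dynamics to be read as a prediction about revenues under learning.

For a large class of Bayesian games, the deterministic dynamics is now understood. \citet{bhh2026}, henceforth BHH, introduced M\"obius pricing games and proved that symmetric payoff-gradient play converges globally in them. They also gave a monotone algorithm on a grid of types, with two kinds of guarantees for noisy gradients. On a fixed grid, the algorithm converges almost surely under martingale noise and decreasing steps. On finer and finer grids, it converges to the continuum dynamics if the errors tend to zero uniformly. Neither result covers a grid that is refined while the errors stay large. We ask whether unbiasedness is enough in that case and, if it is not, what the players learn instead.

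The answer depends on a single number, the product of grid size, step size and error variance. When this product does not vanish, the players behave as if their costs were lower, or their values higher, than they are. We compute the distortion exactly.

\paragraph{A motivating example: the uniform duopoly.}
Take a first-price auction with two bidders and uniform values, and store one bid $\alpha_j$ for each value $v_j=j/N$. One round of the algorithm of BHH is
\[
\alpha_j\ \longleftarrow\ \alpha_j+h\Bigl(-v_j+\frac{v_j-\alpha_j}{\max\{g_j,\ell\}}+\xi_j\Bigr),
\qquad g_j=N(\alpha_j-\alpha_{j-1}),
\]
followed by clipping to $[0,v_j]$. Here $\ell$ is a small floor on the slope and $\xi_j$ is the gradient error. Without errors the bids approach the equilibrium $v/2$.

Let the errors be independent with mean zero and variance $s^2$, and put $\theta=Nhs^2$. In one unit of time, that is, in $1/h$ rounds, they displace a bid by about $\sqrt{\theta/N}$, which is negligible. The slope $g_j$ is more sensitive. It relaxes in a time of order $1/N$, and during this time the errors change it by about $\sqrt\theta$. So $g_j$ remains random in the limit. Since the gradient is convex in $g_j$, its average exceeds its value at the average slope.

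The excess can be computed. Freeze the margin $v_j-\alpha_j$ at a value $\kappa$, and replace the accumulated errors by Brownian motions. The stationary slopes are then gamma distributed with shape $1+\kappa/\theta$, and such a variable $g$ satisfies
\begin{equation}\label{eq:gamma}
\E\,\frac{\kappa}{g}=\frac{\kappa+\theta}{\E g}.
\end{equation}
This suggests that the noise adds $\theta$ to the margin, so that
\[
\frac{\partial\alpha}{\partial t}=-v+\frac{v-\alpha+\theta}{\partial\alpha/\partial v}\qquad\text{wherever }\alpha<v .
\]
We prove that this is the limit equation. Its solutions converge to
\begin{equation}\label{eq:duopoly}
\alpha^\theta(v)=v\quad(v\le\theta),\qquad
\alpha^\theta(v)=\frac v2+\theta-\frac{\theta^2}{2v}\quad(v>\theta).
\end{equation}
For $\theta\ge1$ the bidders hand the entire surplus to the seller.

\paragraph{Results.}
We treat every M\"obius pricing game, with learning rates and error variances that may depend on the type, and with any sub-Gaussian error distribution. There are three results.
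\begin{enumerate}
\item \emph{The continuum limit.} The iterates converge, uniformly and in probability, to the unique solution of an explicit obstacle problem. Its field is again a M\"obius field, with a shifted break-even action (Theorem~\ref{thm:limit}).
\item \emph{The long run.} From every initial vector, and uniformly over all late rounds, the iterates concentrate at an explicit strategy that is more aggressive than the noise-free rest point (Theorem~\ref{thm:longrun}). For first-price auctions we obtain the bids and the revenue in closed form. The bias can persist with a fixed floor and a fixed bounded error distribution while the step tends to zero (Corollary~\ref{cor:auction}).
\item \emph{A sharp threshold.} Suppose that $hs^2\to0$, which is the usual condition for noise to average out on a fixed grid. Then the noise-free rest point is learned if and only if $Nhs^2\to0$. If $Nhs^2\to\infty$, the margin of each type vanishes at every positive time (Theorem~\ref{thm:threshold}). Errors that are common to all types cause no such bias (Proposition~\ref{prop:common}).
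\end{enumerate}
The positive half of the threshold also strengthens the known guarantees for independent errors. BHH need errors that tend to zero, or batches large enough to make all errors small at once. We allow any standard deviation of order $o(1/\ell)$.

\paragraph{Method: random planes instead of smooth test functions.}
The convergence proof of BHH follows \citet{barles1991convergence} and inserts a smooth test function into the scheme. With noise this step gives the wrong equation, because the iterates are rough at the scale of the grid. We replace the tangent plane of the test function by a \emph{random plane}. This is a stationary system of Brownian particles, each repelled by its upper neighbor and driven by nearly the same noise as the algorithm. At large scales it is a plane, and its slope and speed are related by \eqref{eq:gamma}. At small scales it almost solves the noisy recursion. Because the update is monotone, the residuals accumulate only along directed paths in the grid of types and rounds, and a last-passage estimate shows that they are negligible. We never need to prove that the iterates themselves reach a local stationary state.

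\paragraph{Scope: additive errors in self-play.}
As in BHH, all players share one strategy, and errors are added to the regularized grid field. We take their variance, and the learning rate, to be independent of the current action. Estimators built from individual auction outcomes have a variance that depends on the state and are not covered. The bias is of order one only when the standard deviation of the errors is at least of order $1/\ell$, which is also the order of the largest values of the regularized field. Our results are limit theorems, and we give no rate in $N$.

\paragraph{Related work.}
BHH is the closest work. We use its model and algorithm, and we adapt its comparison principle and shrinking barriers to the new limit equation. \citet{burgermeister2026} study exact gradient ascent on mixed strategies in discretized first-price auctions and leave stochastic gradients aside. \citet{friedman2013} derive nonlinear partial differential equations for gradient adjustment in population games.

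In a fixed finite dimension, stochastic adjustment with small steps follows its mean dynamics \citep{benaim2003}. The stationary bias of constant-step stochastic gradient descent on smooth strongly convex problems is proportional to the step \citep{dieuleveut2020}. In our setting, effects of size $hs^2$ add up across $N$ types. Noise has also been used to explain behavior in games, through noisy directional learning \citep{anderson2004} and, for overbidding, through quantal response combined with risk aversion \citep{goeree2002}. In those models actions remain random in the limit, whereas here they become deterministic.

The probabilistic tools have a long history. That noise changes the speed of a growing interface is a basic feature of the model of \citet{kpz1986}. Hydrodynamic limits of order-preserving particle systems are commonly proved by coupling with stationary states, and viscosity solutions have been used for growth models \citep{rezakhanlou1991,rezakhanlou2002}. Our particle system is a generalized Brownian tandem queue. Its output property comes from the reversibility argument of \citet{oconnell2001}, and its product-form stationary law for general potentials is due to \citet[Section~5.2]{oconnell2014}. Last-passage bounds for queues in series appear in \citet{glynn1991}. What we add is the connection between these systems and the M\"obius field, a limit theorem for the actual algorithm with its singular, state-dependent and projected update, and the resulting formulas and threshold.

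%=====================================================================
\section{Noisy learning in M\"obius pricing games}\label{sec:model}
%=====================================================================

We recall the games and the algorithm of BHH and then specify the errors.

\subsection{The payoff field}

Types are costs $c\in[0,1]$, actions are prices, and low prices win. In a \emph{M\"obius pricing game} with coefficients $(A,B,\mu)$, the marginal payoff of type $c$ under a common strategy $\beta$ of positive slope is
\[
G[\beta](c)=A(c)-B(c)\,\frac{\beta(c)-\mu(c)}{\beta'(c)} .
\]
The \emph{anchor} $\mu(c)$ is the break-even action. Type $c$ learns at the rate $\varphi(c)$. We write $C=\mu(1)$, $w=C-\mu$, $R=w(0)$ and $\varphi_+=\max\varphi$.

\begin{assumption}\label{ass:game}
The functions $A,B,\mu,\varphi$ are continuous on $[0,1]$. Moreover $A,B>0$ on $[0,1)$, $\varphi>0$ on $[0,1]$, $\mu$ is weakly increasing, and $R>0$.
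\end{assumption}

A \emph{feasible strategy} is a continuous weakly increasing function $b$ with $\mu\le b\le C$. Put $\Omega(c)=\exp(-\int_0^cB/A)$ for $c<1$. By BHH (Theorem~1), exact gradient play converges from every feasible strategy to the \emph{rest point} $\beta^*$. After an integration by parts, their formula for it reads
\begin{equation}\label{eq:star}
\beta^*(c)=\mu(c)+\frac1{\Omega(c)}\int_c^1\Omega\,d\mu\quad(c<1),\qquad\beta^*(1)=C .
\end{equation}
In \emph{allocation games}, where the payoff is a margin times a winning probability, one has $B=-A'$, and $\beta^*$ is the symmetric Bayes--Nash equilibrium (BHH, Theorem~2). An example is the first-price auction with $n$ bidders and independent values of distribution $F_V$. With $Q=F_V^{\,n-1}$, it has $A(c)=Q(1-c)$ and $\mu(c)=c$, and the bid of value $v$ is $\alpha(v)=1-\beta(1-v)$.

\subsection{The algorithm and the errors}

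Let $c_i=i/N$ and $\Delta_i=\int_{c_i}^{c_{i+1}}B$. Write $A_i,\mu_i,\varphi_i$ for the values at $c_i$, and $\mathrm{pr}_i$ for the projection onto $[\mu_i,C]$. A vector $(\beta_0,\dots,\beta_N)$ is \emph{feasible} if $\mu_i\le\beta_i\le C$ for all $i$. From a feasible vector $\beta^0$, Algorithm~1 of BHH keeps $\beta^k_N=C$ and, for $i<N$, sets
\begin{equation}\label{eq:alg}
\beta^{k+1}_i=\mathrm{pr}_i\biggl(\beta^k_i+h\varphi_i\Bigl(A_i-\frac{\Delta_i(\beta^k_i-\mu_i)}{\max\{\beta^k_{i+1}-\beta^k_i,\ \ell\Delta_i\}}+\xi^k_i\Bigr)\biggr).
\end{equation}
Grids with equal $\Delta_i$ are included, because relabeling type $c$ as $\int_0^cB/\int_0^1B$ makes $B$ constant and preserves Assumption~\ref{ass:game}.

We let $N\to\infty$, possibly along a subsequence. The floor $\ell>0$, the step $h>0$ and the errors depend on $N$, which we omit from the notation.

\begin{assumption}\label{ass:noise}
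\leavevmode
\begin{enumerate}
\item[(S1)] The floor tends to zero, and the step satisfies the CFL condition of BHH:
\begin{equation}\label{eq:cfl}
h\varphi_+\le\ell,\qquad h\varphi_+R\le\ell^2\Delta_i\quad(i<N).
\end{equation}
\item[(S2)] The errors are $\xi^k_i=s_i\zeta^k_i$ with deterministic $s_i\ge0$. For each $N$, the $\zeta^k_i$ are independent and identically distributed with mean $0$ and variance $1$. They satisfy $\E\,\e^{x\zeta^k_i}\le\e^{K^2x^2/2}$ for all $x\in\R$, with $K$ independent of $N$.
\end{enumerate}
\end{assumption}

Condition (S2) holds for Gaussian errors, for any fixed bounded centered distribution, and for normalized batch averages of either. By \eqref{eq:cfl},
\begin{equation}\label{eq:Nh}
Nh\le\frac{\norm B}{\varphi_+R}\,\ell^2\longrightarrow0 .
\end{equation}

\begin{definition}[Noise load]\label{def:load}
The algorithm has \emph{noise load} $\theta$, a continuous function from $[0,1]$ to $[0,\infty)$, if $\max_{i<N}|Nh\varphi_is_i^2-\theta(c_i)|\to0$.
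\end{definition}

%=====================================================================
\section{The continuum limit}\label{sec:limit}
%=====================================================================

We now identify the equation that the noisy iterates follow. For a slope $u>0$, let
\[
F(c,z,u)=\varphi(c)\Bigl(A(c)-\frac{B(c)\,(z-\mu(c))+\theta(c)}{u}\Bigr).
\]
This is the weighted M\"obius field with the anchor $\mu-\theta/B$. The projection still acts at the true anchor $\mu$, where $F$ can now be negative. The limit is therefore an obstacle problem:
\begin{equation}\label{eq:NF}
\min\Bigl\{\frac{\partial\beta}{\partial t}-F\Bigl(c,\beta,\frac{\partial\beta}{\partial c}\Bigr),\ \beta-\mu\Bigr\}=0,\qquad\beta(t,1)=C.\tag{NF}
\end{equation}
We interpret it in the viscosity sense and treat nonpositive slopes as BHH do. Let $\cD=[0,\infty)\times[0,1]$. Local extrema are taken relative to $\cD$, and subscripts on test functions denote partial derivatives.

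\begin{definition}[Solution]\label{def:solution}
Consider functions on $\cD$ whose value at $(t,c)$ lies in $[\mu(c),C]$, test functions $\psi\in C^1(\R^2)$, and points $(t,c)\in(0,\infty)\times[0,1)$.
\begin{itemize}
\item An upper semicontinuous $\sub$ is a \emph{subsolution} if $\psi_c>0$ and $\psi_t\le F(c,\sub,\psi_c)$ at every such point where $\sub-\psi$ has a local maximum and $\sub>\mu$.
\item A lower semicontinuous $\super$ is a \emph{supersolution} if $\psi_t\ge F(c,\super,\psi_c)$ at every such point where $\super-\psi$ has a local minimum and $\psi_c>0$.
\end{itemize}
A \emph{solution from $b$} is a subsolution and supersolution that equals $b$ at $t=0$.
\end{definition}

\begin{theorem}[Continuum limit]\label{thm:limit}
Let Assumptions~\ref{ass:game} and~\ref{ass:noise} hold, let the algorithm have noise load $\theta$, and let $b$ be a feasible strategy. Then \eqref{eq:NF} has exactly one solution $\beta$ from $b$. For every $T>0$, the iterates from $\beta^0_i=b(c_i)$ satisfy
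\[
\max_{kh\le T}\ \max_{0\le i\le N}\ \bigl|\beta^k_i-\beta(kh,c_i)\bigr|\longrightarrow0\qquad\text{in probability.}
\]
\end{theorem}

For $\theta=0$ the solution is the one of BHH, since both are limits of the error-free iterates (BHH, Theorem~4). For $\theta>0$ each update is still monotone, and before projection its conditional mean is still the error-free update, but the limit changes. The strategy $b$ may pool types, and the solution may have kinks.

\paragraph{Proof outline.}
The proof is in Appendix~\ref{app:limit}. We magnify actions and time by $N$. Near a type $c$ and an action $z$, the recursion then resembles an Euler scheme, with step $Nh$, for
\[
dY_i=\Bigl(a-\frac{\kappa}{Y_{i+1}-Y_i}\Bigr)dt+\sigma\,dW_i,\qquad
a=\varphi A,\quad\kappa=\varphi B(z-\mu),\quad\sigma^2=\varphi\theta .
\]
For each $\lambda>0$, this system has a stationary state with speed $a-\lambda$ and mean gap $u=(\kappa+\sigma^2)/\lambda$. Its speed is thus $F(c,z,u)$. Two regularizations of the repulsion, one weaker and one stronger, turn these states into upper and lower barriers (Lemmas~\ref{lem:output} and~\ref{lem:planes}). Lemmas~\ref{lem:passage} and~\ref{lem:round} bound the amount by which the iterates can cross a barrier. It follows that the upper and lower limits of the iterates are a subsolution and a supersolution, and comparison (Lemma~\ref{lem:comparison}) makes them equal.

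%=====================================================================
\section{The limit is not the equilibrium}\label{sec:longrun}
%=====================================================================

We turn to late rounds. Say that the algorithm \emph{settles at} a function $b$ if for every $\varepsilon>0$ there is $T$ such that
\[
\lim_{N\to\infty}\ \sup_{\beta^0\text{ feasible}}\ \sup_{kh\ge T}\ \Pr\Bigl[\max_i|\beta^k_i-b(c_i)|>\varepsilon\Bigr]=0 .
\]
The supremum over rounds is taken before the limit in $N$. Hence the stationary distributions of the algorithm, and its long time averages, also concentrate at $b$. Define $\beta^\theta(1)=C$ and
\begin{equation}\label{eq:rest}
\beta^\theta(c)=\mu(c)+\frac1{\Omega(c)}\,\sup_{c\le x<1}\Bigl(\int_c^x\Omega\,d\mu-\int_c^x\frac{\Omega\,\theta}{A}\Bigr)\qquad(c<1).
\end{equation}
For $\theta=0$ this is \eqref{eq:star}.

\begin{theorem}[Long-run bias]\label{thm:longrun}
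Let Assumptions~\ref{ass:game} and~\ref{ass:noise} hold, and let the algorithm have noise load $\theta$.
\begin{enumerate}
\item[(a)] The function $\beta^\theta$ is the only time-independent solution of \eqref{eq:NF}. For $0<\varepsilon\le R$, every solution satisfies
\[
\norm{\beta(t,\cdot)-\beta^\theta}\le\varepsilon+R\,\e^{-\Psi(\varepsilon)t},\qquad
\Psi(\varepsilon)=\min_{\{w\ge\varepsilon\}}\frac{\varphi AB}{Bw+\theta}>0 .
\]
\item[(b)] The algorithm settles at $\beta^\theta$. The time $T$ depends only on $\varepsilon$ and $(A,B,\mu,\varphi,\theta)$.
\item[(c)] We have $\beta^\theta\le\beta^*$, with strict inequality at every type with $\theta(c)>0$ and $\mu(c)<C$.
\end{enumerate}
\end{theorem}

Without noise, the learning rates $\varphi$ affect only the speed of convergence. With noise they enter $\theta$ and so move the limit.

In allocation games $\Omega=A/A(0)$, and \eqref{eq:rest} becomes a modified envelope formula:
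\begin{equation}\label{eq:rent}
A(c)\bigl(\beta^\theta(c)-\mu(c)\bigr)=\max_{c\le x\le1}\Bigl(\int_c^xA\,d\mu-\int_c^x\theta\Bigr).
\end{equation}
The first integral is the information rent that type $c$ earns over type $x$ in equilibrium. For $\varphi\equiv1$ and $s_i\equiv s$, the second is asymptotically $hs^2$ times the number of grid types between $c$ and $x$. Each grid type thus removes $hs^2$ from the rent of the more efficient types, as long as there is rent to remove.

\paragraph{Proof idea.}
Formula \eqref{eq:rest} integrates the equation $F=0$ downward from the top type and reflects the result at the anchor. Vertical shifts of $\beta^\theta$ are barriers, as shifts of $\beta^*$ are in BHH, and this gives (a). For (b) we go back a time $T$ and restart the algorithm from the lowest and the highest feasible vectors. Theorem~\ref{thm:limit} applies to both runs. Details are in Appendix~\ref{app:longrun}.

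\paragraph{First-price auctions.}
In an auction the maximum in \eqref{eq:rent} can be evaluated.

\begin{corollary}[First-price auctions]\label{cor:auction}
Let $n\ge2$ bidders have independent values with a continuous positive density on $[0,1]$, and put $Q=F_V^{\,n-1}$. Let Assumption~\ref{ass:noise} hold with $\varphi\equiv1$, $s_i\equiv s$ and $Nhs^2\to\theta\in[0,\infty)$.
\begin{enumerate}
\item[(a)] The bids settle at
\[
\alpha^\theta(v)=v-\frac1{Q(v)}\int_0^v\bigl(Q(x)-\theta\bigr)^+dx,\qquad\alpha^\theta(0)=0 .
\]
A bidder bids her value exactly when $Q(v)\le\theta$. All bidders do so if and only if $\theta\ge1$.
\item[(b)] The expected revenue under $\alpha^\theta$ exceeds the equilibrium revenue by
\[
n\int_0^1\bigl(1-F_V(v)\bigr)\min\{Q(v),\theta\}\,dv .
\]
\item[(c)] Let $n=2$ with uniform values, let $h=\ell^2/N$, and let the errors be $\pm\sqrt\theta/\ell$ with independent fair signs. For every $\varepsilon>0$ there are $\ell_0>0$, $N_0$ and $T$ such that, whenever $\ell\le\ell_0$, $N\ge N_0$ and $kh\ge T$, all bids in round $k$ are within $\varepsilon$ of \eqref{eq:duopoly} with probability at least $1-\varepsilon$.
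\end{enumerate}
\end{corollary}

In part (c) we may fix $\ell$, and with it the error distribution, and let only the mesh and the step tend to zero. For $\ell\le\frac12$ the error-free algorithm then learns the equilibrium $v/2$ (BHH, Theorem~3). With errors $\pm1/\ell$ and $\ell$ small, it learns bids close to $v$.

%=====================================================================
\section{When the noise averages out}\label{sec:threshold}
%=====================================================================

The errors of one type accumulate a variance of order $hs^2$ per unit of time. The next theorem completes the description of the regime in which this variance vanishes.

\begin{theorem}[Sharp threshold]\label{thm:threshold}
Let Assumptions~\ref{ass:game} and~\ref{ass:noise} hold with $s_i\equiv s$ and $hs^2\to0$.
\begin{enumerate}
\item[(a)] If $Nhs^2\to\infty$, then for all $c\in[0,1)$, $t_0>0$ and $\varepsilon>0$,
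\[
\sup_{\beta^0\text{ feasible}}\ \sup_{kh\ge t_0}\ \Pr\bigl[\beta^k_{\lfloor Nc\rfloor}>\mu(c)+\varepsilon\bigr]\longrightarrow0 .
\]
\item[(b)] The algorithm settles at $\beta^*$ if and only if $Nhs^2\to0$.
\end{enumerate}
\end{theorem}

By \eqref{eq:Nh}, the condition in (b) holds whenever $\ell s\to0$. With a vanishing floor, one sample of bounded variance per type and round is therefore enough. For comparison, Theorem~5(c) of BHH uses batches of size $\eta^{-2}\log(Nk)$, up to constants, to keep all errors below $\eta$ for $k$ rounds. If instead the variance of the estimator grows as the grid is refined, part (b) says exactly how fast the step must shrink.

The bias comes from errors that differ between neighboring types. It disappears if all types share one error.

\begin{proposition}[Common errors]\label{prop:common}
Let Assumption~\ref{ass:game} and \eqref{eq:cfl} hold with $\varphi\equiv1$. Let $\xi^k_i=\xi^k$ for all $i$, where the $\xi^k$ are independent with mean $0$ and variance $s^2$. If $\check\beta^k$ are the error-free iterates from the same feasible vector, then on every grid
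\[
\E\max_{kh\le T}\max_i|\beta^k_i-\check\beta^k_i|\le4\sqrt{Ths^2}.
\]
\end{proposition}

Both results are proved in Appendix~\ref{app:threshold}.

%=====================================================================
\section{Conclusion}
%=====================================================================

The reciprocal slope in the M\"obius field turns independent estimation errors into pressure on margins. The pressure is measured by $Nhs^2$ and acts as a shift of the anchor. It survives time averaging, and it can transfer all information rents to the seller while the learned strategy looks deterministic and stable.

Two questions remain open. Gradient estimates from sampled auctions have a variance that depends on the local slope, and we do not know the limit equation in that case. We also do not know the size of the fluctuations around the limit. The connection with tandem queues suggests that they are governed by Kardar--Parisi--Zhang exponents.

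\appendix
%=====================================================================
\section{Proof of Theorem~\ref{thm:limit}}\label{app:limit}
%=====================================================================

We write \emph{w.h.p.} for ``with probability tending to one as $N\to\infty$'', and $X=o_P(J)$ if $X/J\to0$ in probability. Lemma~\ref{lem:comparison} concerns the limit equation. Lemmas~\ref{lem:passage}--\ref{lem:planes} construct the barriers and do not involve the game. Lemma~\ref{lem:round} links the barriers to the algorithm.

\begin{lemma}[Comparison]\label{lem:comparison}
If a subsolution $\sub$ and a supersolution $\super$ satisfy $\sub\le\super$ at $t=0$, then $\sub\le\super$ on $\cD$.
\end{lemma}

\begin{proof}
We use the doubling argument of BHH. Suppose that $M=\sup_{\cD}(\sub-\super-\eta t)>0$ for some $\eta>0$. For $\iota>0$, the function
\[
\sub(t,c)-\super(t',c')-\eta t-\frac{(t-t')^2+(c-c')^2}{2\iota}
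\]
attains a maximum of at least $M$ on $\cD^2$. At a maximizer, $t\le R/\eta$ and the two points are at distance at most $\sqrt{2\iota R}$. Let $z_1=\sub(t,c)$ and $z_2=\super(t',c')$. Along a sequence $\iota\to0$, both points tend to some $(t_\infty,c_\infty)$, and $z_j\to\bar z_j$ with $\bar z_1-\bar z_2\ge M$.

By semicontinuity, $\sub>\super$ at $(t_\infty,c_\infty)$. Hence $t_\infty>0$, and $c_\infty<1$ because both functions equal $C$ at $c=1$. Since $\bar z_1>\bar z_2\ge\mu(c_\infty)$, eventually $z_1>\mu(c)$. The subsolution condition then gives $u=(c-c')/\iota>0$, so the supersolution condition applies too. Subtracting the two inequalities yields
\[
\eta\le F(c,z_1,u)-F(c',z_2,u)=(\varphi A)(c)-(\varphi A)(c')-\frac{X_\iota}{u},
\]
where $X_\iota\to(\varphi B)(c_\infty)(\bar z_1-\bar z_2)>0$ by continuity of $\varphi,B,\mu,\theta$. The right side has limit superior at most $0$, a contradiction.
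\end{proof}

Consider an array $e=(e^k_i)$ with columns $0\le i<J$ and rounds $0\le k<m$. A \emph{path} is a sequence $(i_k)$ of columns, indexed by an interval of rounds, with $i_{k+1}\in\{i_k,i_k-1\}$. Let $\cL(e)$ be the largest sum $\sum_ke^k_{i_k}$ along a path, where the empty path has sum $0$. The functional $\cL$ is monotone, subadditive and positively homogeneous, and it does not increase when the array is restricted to a smaller box.

\begin{lemma}[Last-passage bound]\label{lem:passage}
\leavevmode
\begin{enumerate}
\item[(a)] Let $D^k_i$, for $0\le i\le J$ and $0\le k\le m$, be nonpositive if $k=0$ or $i=J$, and let
\begin{equation}\label{eq:recursion}
D^{k+1}_i\le\max\bigl\{0,\ \max\{D^k_i,D^k_{i+1}\}+e^k_i\bigr\}\qquad(i<J,\ k<m).
\end{equation}
Then $D^k_i\le\cL(e)$ for all $i$ and $k$.
\item[(b)] Split the rounds into at most $J$ consecutive blocks. Let $\omega_{ij}$ be the largest value of $|\sum_ke^k_i|$ over intervals of rounds in block $j$. If the $\omega_{ij}$ are independent and $\E\exp(\omega_{ij}/\varepsilon)\le\e$, then $\Pr[\cL(e)>4\varepsilon J]\le(4/\e^2)^J$.
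\item[(c)] There is $K_1$, depending only on $K$, with the following property. If $x_i$ are deterministic with $|x_i|\le x$, and if $\delta\le\tau$ and $m\delta\le\tau J$, then
\[
\Pr\bigl[\cL(x_i\sqrt\delta\,\zeta^k_i)>K_1x\sqrt\tau\,J\bigr]\le(4/\e^2)^J .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Start from a positive entry and follow the larger predecessor in \eqref{eq:recursion} until a nonpositive entry is reached. The terms $e^k_i$ collected on the way lie on a path.

(b) A path meets each cell $(i,j)$ in an interval of rounds. The cells that it meets lie on a monotone lattice path between two opposite corners of the array of cells. There are at most $4^J$ such lattice paths, each with at most $2J$ cells. For each of them, Markov's inequality gives $\Pr[\sum\omega_{ij}>4\varepsilon J]\le\e^{2J-4J}$.

(c) Let $x>0$, and use blocks of $\lceil\tau/\delta\rceil\le2\tau/\delta$ rounds. Then $\omega_{ij}$ is at most twice the largest absolute partial sum in its block. Doob's inequality and (S2) give $\Pr[\omega_{ij}>x\sqrt\tau\,y]\le2\exp(-y^2/(16K^2))$. So (b) applies with $\varepsilon$ equal to $x\sqrt\tau$ times a constant that depends only on $K$.
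\end{proof}

The next lemma is the output theorem for generalized Brownian queues. The argument is that of \citet{oconnell2001}, and we include it because one of our forces is singular. It rests on a classical fact about one-dimensional diffusions \citep{ito1965}. Let $\pi$ be a positive probability density on an open interval $I$ such that $\pi'/\pi$ is locally Lipschitz and $1/\pi$ is integrable at neither end of $I$. Let $Z$ be a Brownian motion of variance $2$. Then the equation $dg=\sigma^2(\pi'/\pi)(g)\,dt+\sigma\,dZ$ has a unique strong solution, which never leaves $I$. If $g(0)$ has density $\pi$ and is independent of $Z$, this solution is stationary and reversible.

\begin{lemma}[Output theorem]\label{lem:output}
Let $\sigma,\lambda>0$, let $\pi$ be as above, and put $f=\lambda+\sigma^2\pi'/\pi$. Let $W_0,\dots,W_J$ be standard Brownian motions, let $Y_0(0)=0$, and let the gaps $g_i=Y_{i+1}-Y_i$ have density $\pi$ at time $0$, all of these being independent. Then
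\[
dY_J=-\lambda\,dt+\sigma\,dW_J,\qquad dY_i=-f(g_i)\,dt+\sigma\,dW_i\quad(i<J)
\]
has a solution whose gaps stay in $I$. For every $i$, the process $Y_i(t)-Y_i(0)+\lambda t$ has the law of $\sigma$ times a standard Brownian motion.
\end{lemma}

\begin{proof}
We use downward induction on $i$. Suppose that $Y_{i+1}(t)-Y_{i+1}(0)=-\lambda t+\sigma V(t)$, where $V$ is a standard Brownian motion determined by the $W_j$ and $g_j(0)$ with $j>i$. Then $Z=V-W_i$ and $Z'=V+W_i$ are Brownian motions of variance $2$, and $Z$, $Z'$ and $g_i(0)$ are independent. Let $g_i$ solve $dg_i=(f(g_i)-\lambda)\,dt+\sigma\,dZ$, and put $Y_i=Y_{i+1}-g_i$. This process solves its equation.

The path of $g_i$ determines $Z$, through
\[
\sigma Z(t)=g_i(t)-g_i(0)-\int_0^t\bigl(f(g_i)-\lambda\bigr).
\]
Fix $T$ and apply the same formula to the reversed path $g_i(T-\cdot)$. By reversibility, the result is a Brownian motion $\hat Z$ of variance $2$ on $[0,T]$. Hence so is
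\[
\tilde Z(t)=\hat Z(T)-\hat Z(T-t)=Z(t)-\frac2\sigma\bigl(g_i(t)-g_i(0)\bigr).
\]
It is a function of $Z$ and $g_i(0)$, so it is independent of $Z'$. Finally,
\[
Y_i(t)-Y_i(0)+\lambda t=\sigma V(t)-\bigl(g_i(t)-g_i(0)\bigr)=\frac\sigma2\bigl(Z'(t)+\tilde Z(t)\bigr),
\]
which is a Brownian motion of variance $\sigma^2$.
\end{proof}

\begin{lemma}[Random planes]\label{lem:planes}
Fix $\kappa,\sigma,\lambda>0$ and $0<\rho<\kappa/\lambda$, and put $f_\rho(g)=\kappa/\max\{g,\rho\}$. Let $J\to\infty$ and $\delta\to0$ as $N\to\infty$, let $m=\lfloor J/\delta\rfloor$, and let the $\zeta^k_i$ satisfy \textup{(S2)}. On an extension of the probability space there are two arrays $(\gamma^k_i)$, $0\le i\le J$, $0\le k\le m$, called the \emph{upper} and the \emph{lower plane}, with the following properties.
\begin{enumerate}
\item[(a)] For each of the two planes, $\max_{i,k}|\gamma^k_i-\bar g\,i+\lambda k\delta|=o_P(J)$. Its \emph{slope} $\bar g$ depends only on $(\kappa,\sigma,\lambda,\rho)$ and tends to $(\kappa+\sigma^2)/\lambda$ as $\rho\to0$.
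\item[(b)] Define the \emph{residual}
\[
q^k_i=\gamma^k_i-\gamma^{k+1}_i-\delta f_\rho(\gamma^k_{i+1}-\gamma^k_i)+\sigma\sqrt\delta\,\zeta^k_i .
\]
For the upper plane, $\cL(q)=o_P(J)$. For the lower plane, $\cL(-q)=o_P(J)$ and all gaps $\gamma^k_{i+1}-\gamma^k_i$ exceed $\rho$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Idea.} We sample the system of Lemma~\ref{lem:output} at the times $k\delta$. Its Brownian motions are coupled to the errors separately in each block of unit length, so that the coupling errors are independent and Lemma~\ref{lem:passage}(b) applies.

\emph{Step 1: the forces.} Let $\pi_0(g)=g^{\kappa/\sigma^2}\e^{-\lambda g/\sigma^2}$ for $g>0$. After normalization this is a gamma density with mean $(\kappa+\sigma^2)/\lambda$.

For the upper plane take $I=\R$ and $f=f_\rho$. Up to normalization, $\pi$ equals $\pi_0$ on $[\rho,\infty)$ and decays to the left of $\rho$ at the exponential rate $(\kappa/\rho-\lambda)/\sigma^2$. For the lower plane take
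\[
I=(\rho,\infty),\qquad\pi(g)\propto\Bigl(1-\frac\rho g\Bigr)\pi_0(g),\qquad f(g)=\frac\kappa g+\frac{\sigma^2\rho}{g(g-\rho)}\ge f_\rho(g).
\]
In both cases $f=\lambda+\sigma^2\pi'/\pi$ is positive and locally Lipschitz, and $1/\pi$ is integrable at neither end of $I$. The mean $\bar g$ of $\pi$ tends to $(\kappa+\sigma^2)/\lambda$ as $\rho\to0$, by dominated convergence.

\emph{Step 2: the coupling.} Use blocks of $\lceil1/\delta\rceil$ rounds. There are at most $J$ blocks, each of duration at most $2$. By (S2), the Lindeberg condition holds for the variables $\sqrt\delta\,\zeta^k_i$. So their interpolated partial sums in $k$ converge in law, in $C[0,2]$, to a standard Brownian motion \citep{prokhorov1956}. They can therefore be coupled with a Brownian motion so that the uniform distance tends to zero in probability \citep{strassen1965}.

Use an independent copy of this coupling in each column and block, and concatenate the Brownian pieces. This gives independent standard Brownian motions $W_0,\dots,W_{J-1}$. Add an independent $W_J$ and independent initial gaps, and put $\gamma^k_i=Y_i(k\delta)$. Let
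\[
p^k_i=\sqrt\delta\,\zeta^k_i-W_i((k+1)\delta)+W_i(k\delta).
\]
The block quantities $\omega_{ij}$ of $p$ are independent. Uniformly in $(i,j)$, they tend to zero in probability and have Gaussian tails that do not depend on $N$. Hence $\max_{i,j}\E\exp(\omega_{ij}/\varepsilon)\to1$ for every $\varepsilon>0$, and Lemma~\ref{lem:passage}(b) gives $\cL(\pm p)=o_P(J)$.

\emph{Step 3: proof of (a).} The law of large numbers gives $\max_i|Y_i(0)-\bar g\,i|=o_P(J)$. By Lemma~\ref{lem:output} and a union bound,
\[
\Pr\Bigl[\max_{i\le J}\sup_{t\le J}|Y_i(t)-Y_i(0)+\lambda t|>\varepsilon J\Bigr]\le2(J+1)\,\e^{-\varepsilon^2J/(2\sigma^2)}\to0 .
\]

\emph{Step 4: proof of (b).} We have $q=\sigma p+\hat q$, where
\[
\hat q^k_i=\int_{k\delta}^{(k+1)\delta}\bigl(f(g_i(t))-f_\rho(g_i(k\delta))\bigr)\,dt .
\]
Let $O^k_i$ be the oscillation of $W_i$ on $[k\delta,(k+1)\delta]$, and put $H^k_i=\delta\kappa/\rho+\sigma O^k_i+\sigma O^k_{i+1}$. The function $f_\rho$ is weakly decreasing, bounded by $\kappa/\rho$, and Lipschitz with constant $\kappa/\rho^2$.
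\begin{itemize}
\item \emph{Upper plane.} All drifts lie in $[-\kappa/\rho,0]$. So $|g_i(t)-g_i(k\delta)|\le H^k_i$ during the round, and $\hat q^k_i\le(\kappa/\rho^2)\,\delta H^k_i$.
\item \emph{Lower plane.} If the integral of $f(g_i)$ over the round is at least $\delta\kappa/\rho$, then $\hat q^k_i\ge0$. Otherwise $g_i(t)-g_i(k\delta)\le H^k_i$ during the round, because $Y_{i+1}$ has a negative drift. Since $f\ge f_\rho$, in both cases $-\hat q^k_i\le(\kappa/\rho^2)\,\delta H^k_i$.
\end{itemize}
It remains to show that $\cL(\delta H)=o_P(J)$. The constant term contributes at most $m\delta^2\kappa/\rho=O(\delta J)$. The entries $\delta O^k_i$ are independent, and by Jensen's inequality their block sums satisfy $\E\exp(\omega_{ij}/\varepsilon)\le\E\exp(2O^0_0/\varepsilon)\to1$. Lemma~\ref{lem:passage}(b) gives $\cL(\delta O^k_i)=o_P(J)$, and the same holds for $\delta O^k_{i+1}$.
\end{proof}

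We now magnify the algorithm by a factor $\nu>0$. Put $y=\nu\beta$ and
\[
\delta=\nu h,\qquad a_i=\varphi_iA_i,\qquad\sigma_i=\varphi_is_i\sqrt\delta,\qquad
f^k_i(g)=\frac{\varphi_i\,\nu\Delta_i\,(\beta^k_i-\mu_i)}{\max\{g,\ \ell\nu\Delta_i\}} .
\]
Before projection, the magnified update is
\[
\tilde y^{k+1}_i=y^k_i+\delta a_i-\delta f^k_i(y^k_{i+1}-y^k_i)+\sigma_i\sqrt\delta\,\zeta^k_i .
\]
We have $y^{k+1}_i\le\tilde y^{k+1}_i$ if $\beta^{k+1}_i>\mu_i$, and $y^{k+1}_i\ge\tilde y^{k+1}_i$ if $\beta^{k+1}_i<C$. The \emph{defect} of an array $\Gamma$ is
\[
e^k_i=\Gamma^k_i-\Gamma^{k+1}_i+\delta a_i-\delta f^k_i(\Gamma^k_{i+1}-\Gamma^k_i)+\sigma_i\sqrt\delta\,\zeta^k_i .
\]
Note that $f^k_i$ contains the margin of the actual iterate.

\begin{lemma}[One round]\label{lem:round}
\leavevmode
\begin{enumerate}
\item[(a)] On feasible vectors, the argument of $\mathrm{pr}_i$ in \eqref{eq:alg} is a Lipschitz function of $(\beta^k_i,\beta^k_{i+1})$ whose partial derivatives are nonnegative and have sum at most $1$. In particular, two runs with the same errors preserve their order.
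\item[(b)] For every array $\Gamma$, the number $\tilde y^{k+1}_i-\Gamma^{k+1}_i-e^k_i$ lies between $y^k_i-\Gamma^k_i$ and $y^k_{i+1}-\Gamma^k_{i+1}$.
\item[(c)] Let $\nu\to\infty$ and $\delta\to0$, and let the $\sigma_i$ be uniformly bounded. On any deterministic box of $O(\nu)$ columns and $O(\nu/\delta)$ rounds, $\max|\beta^{k+1}_i-\beta^k_i|=o_P(1)$, uniformly in the initial vector.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Where the floor is active, the two derivatives are $1-h\varphi_i/\ell$ and $0$. Elsewhere, with $g=\beta^k_{i+1}-\beta^k_i\ge\ell\Delta_i$, they are
\[
1-\frac{h\varphi_i\Delta_i(\beta^k_{i+1}-\mu_i)}{g^2}\qquad\text{and}\qquad\frac{h\varphi_i\Delta_i(\beta^k_i-\mu_i)}{g^2},
\]
with sum $1-h\varphi_i\Delta_i/g$. All of them are nonnegative by \eqref{eq:cfl}.

(b) The function $\delta f^k_i$ is weakly decreasing, with Lipschitz constant at most $h\varphi_+R/(\ell^2\Delta_i)\le1$. With $D=y-\Gamma$, the number in question therefore equals $D^k_i+x(D^k_{i+1}-D^k_i)$ for some $x\in[0,1]$.

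(c) The drift moves an action by at most $h\varphi_+(\norm A+R/\ell)$, which tends to $0$ by \eqref{eq:cfl}. The error moves it by at most $\sigma_i\sqrt\delta\,|\zeta^k_i|/\nu$. The fourth moments of these $O(\nu^2/\delta)$ variables sum to $O(\delta/\nu^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
\emph{Idea.} Information travels only from higher to lower types. A bound at one point therefore follows from bounds on the bottom and the right side of a small box. If a viscosity inequality failed, a slightly tilted random plane would bound the iterates on these two sides and cut below their limit at the point.

Take $\nu=N$. Then $\delta=Nh\to0$ by \eqref{eq:Nh}. Uniformly in $i$, we have $\sigma_i^2-(\varphi\theta)(c_i)\to0$ and $N\Delta_i-B(c_i)\to0$.

\emph{Step 1: upper and lower limits.} Let $\sub(t,c)$ be the infimum of all $z$ for which $(t,c)$ has a neighborhood in $\cD$ on which, w.h.p., all iterates are at most $z$. Here $\beta^k_i$ is placed at the point $(kh,c_i)$. Define $\super$ symmetrically. Both functions are deterministic, $\sub$ is upper semicontinuous, $\super$ is lower semicontinuous, and $\mu\le\super\le\sub\le C$. A finite covering gives the following fact and its analogue for $\super$.
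\begin{itemize}
\item[(F)] If $\psi$ is continuous and $\sub<\psi$ on a compact set, then w.h.p.\ $\beta^k_i\le\psi(kh,c_i)$ at all grid points in a fixed neighborhood of that set.
\end{itemize}

\emph{Step 2: the initial condition.} Fix $\varepsilon,\tau>0$, and consider all columns and the rounds with $kh\le\tau$. Let $\bar\sigma$ be a uniform bound on the $\sigma_i$.

The array $\Gamma^k_i=N(b(c_i)+\varphi_+\norm A\,kh)$ has defect at most $\sigma_i\sqrt\delta\,\zeta^k_i$. Put $D=y-\Gamma$, which is nonpositive for $k=0$ and for $i=N$. If $\beta^{k+1}_i=\mu_i$, then $D^{k+1}_i\le0$. Otherwise $y^{k+1}_i\le\tilde y^{k+1}_i$, and Lemma~\ref{lem:round}(b) applies. So \eqref{eq:recursion} holds with the array $\sigma_i\sqrt\delta\,\zeta^k_i$.

Next let $L=\varphi_+\norm BR/\varepsilon$ and $\Gamma^k_i=N(b(c_i)-\varepsilon(1-c_i)-Lkh)$. Its gaps are at least $\varepsilon$, so $f^k_i\le L$ at these gaps, and its defect is at least $\sigma_i\sqrt\delta\,\zeta^k_i$. Since $\Gamma\le NC$, the symmetric argument gives \eqref{eq:recursion} for $D=\Gamma-y$ with the array $-\sigma_i\sqrt\delta\,\zeta^k_i$.

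By Lemma~\ref{lem:passage}(a) and (c) with $J=N$, w.h.p.
\[
-\varepsilon-L\tau-K_1\bar\sigma\sqrt\tau\le\beta^k_i-b(c_i)\le\varphi_+\norm A\,\tau+K_1\bar\sigma\sqrt\tau
\]
for all $i$ and all $kh\le\tau$. Letting $\tau\to0$ and then $\varepsilon\to0$ gives $\sub(0,\cdot)=\super(0,\cdot)=b$.

\emph{Step 3: $\sub$ is a subsolution.} Let $\sub-\psi$ have a local maximum at $(t_\star,c_\star)\in(0,\infty)\times[0,1)$, with $z=\sub(t_\star,c_\star)>\mu(c_\star)$. Derivatives of $\psi$ are taken at this point. With coefficients evaluated at $c_\star$, put
\[
a_\star=\varphi A,\qquad\kappa_\star=\varphi B(z-\mu)>0,\qquad\sigma_\star=\sqrt{\varphi\theta},
\]
so that $F(c_\star,z,u)=a_\star-(\kappa_\star+\sigma_\star^2)/u$. This tends to $-\infty$ as $u\downarrow0$. It therefore suffices to show that $\psi_t\le F(c_\star,z,u)$ for every $u>\max\{\psi_c,0\}$. Suppose that this fails for some such $u$.

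\emph{The plane.} Choose $\kappa\in(0,\kappa_\star)$ and $a>a_\star$ such that $\lambda=(\kappa+\sigma_\star^2)/u$ satisfies $a-\lambda<\psi_t$. Let
\[
d=\tfrac12\min\{\psi_t-(a-\lambda),\ u-\psi_c\}>0 .
\]
Choose $\sigma>0$ close to $\sigma_\star$, and then $\rho$ small, so that $K_1|\sigma-\sigma_\star|<d/10$ and the upper plane with parameters $(\kappa,\sigma,\lambda,\rho)$ has slope $\bar g\ge\psi_c+d$. For $r>0$ put
\[
P(t,c)=z-\frac{dr}2+(a-\lambda)(t-t_\star)+\bar g\,(c-c_\star).
\]
On $[t_\star-r,t_\star]\times[c_\star,c_\star+r]$, the local maximum gives
\[
P-\sub\ge-\frac{dr}2+d\,(t_\star-t)+d\,(c-c_\star)-o(r).
\]
So for small $r$ we have $\sub<P-dr/4$ on the bottom $t=t_\star-r$ and on the right side $c=c_\star+r$. This inequality defines an open set. For some $r'\in(0,r/2]$ it therefore also holds on the bottom and the right side of
\[
\mathcal B=[t_\star-r,\ t_\star+r']\times[\max\{0,c_\star-r'\},\ c_\star+r],
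\]
which is a neighborhood of $(t_\star,c_\star)$ in $\cD$.

Fix $\eta>0$ with $\varphi B(z-2\eta-\mu)>\kappa$ at $c_\star$. We take $r$ so small that $r<t_\star$, $c_\star+2r<1$ and $P>z-\eta/2$ on $\mathcal B$, and that for large $N$ all columns of $\mathcal B$ satisfy
\begin{equation}\label{eq:frozen}
a_i\le a,\qquad\varphi_iN\Delta_i(z-2\eta-\mu_i)\ge\kappa,\qquad K_1|\sigma_i-\sigma|\le d/10 .
\end{equation}

\emph{The barrier.} Let $k_0$ and $i_0$ be the first round and the first column in $\mathcal B$. Apply Lemma~\ref{lem:planes} with $J=\lceil2rN\rceil$ to the variables $\zeta^{k_0+k}_{i_0+i}$. Its index box covers $\mathcal B$. Set
\[
\Gamma^k_i=NP(k_0h,c_{i_0})+\gamma^{k-k_0}_{i-i_0}+a\,(k-k_0)\,\delta .
\]
By Lemma~\ref{lem:planes}(a), $\Gamma^k_i/N=P(kh,c_i)+o_P(1)$ uniformly on $\mathcal B$. Together with (F) and Lemma~\ref{lem:round}(c), this shows that w.h.p.\ three events hold on $\mathcal B$:
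\begin{itemize}
\item $D=y-\Gamma$ is nonpositive in the first round and in the last column;
\item $\Gamma/N\ge z-\eta$ everywhere;
\item no action moves by more than $\eta$ in one round.
\end{itemize}
Assume these events. If $\beta^{k+1}_i\le z-\eta$, then $D^{k+1}_i\le0$. Otherwise $\beta^{k+1}_i>\mu_i$ and $\beta^k_i\ge z-2\eta$. By \eqref{eq:frozen}, and because $\ell N\Delta_i\le\rho$ for large $N$, we then have $f^k_i\ge f_\rho$. In this case the defect of $\Gamma$ is at most
\[
\hat e^k_i=q^{k-k_0}_{i-i_0}+(\sigma_i-\sigma)\sqrt\delta\,\zeta^k_i .
\]
By Lemma~\ref{lem:round}(b), $D$ thus satisfies \eqref{eq:recursion} with the array $\hat e$. Lemma~\ref{lem:planes}(b) and Lemma~\ref{lem:passage}(c) with $\tau=1$ give $\cL(\hat e)\le Jd/10+o_P(J)=Ndr/5+o_P(N)$. By Lemma~\ref{lem:passage}(a), w.h.p.\ $\beta^k_i\le P(kh,c_i)+dr/4$ throughout $\mathcal B$. Hence $\sub(t_\star,c_\star)\le z-dr/4$, a contradiction.

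\emph{Step 4: $\super$ is a supersolution.} Let $\super-\psi$ have a local minimum at $(t_\star,c_\star)\in(0,\infty)\times[0,1)$ with $\psi_c>0$, and put $z=\super(t_\star,c_\star)$. Then $z<C$, because $\super(t_\star,c)>z$ for $c$ slightly above $c_\star$. Define $a_\star$, $\kappa_\star\ge0$ and $\sigma_\star$ as in Step~3, and suppose that $\psi_t<F(c_\star,z,\psi_c)$.

Choose $u\in(0,\psi_c)$, $\kappa>\kappa_\star$ and $a<a_\star$ such that $\lambda=(\kappa+\sigma_\star^2)/u$ satisfies $a-\lambda>\psi_t$. Let $d=\frac12\min\{a-\lambda-\psi_t,\ \psi_c-u\}$. Choose $\sigma>0$ and $\rho$ so that $K_1|\sigma-\sigma_\star|<d/10$ and the lower plane has slope $\bar g\le\psi_c-d$. Put
\[
P(t,c)=z+\frac{dr}2+(a-\lambda)(t-t_\star)+\bar g\,(c-c_\star).
\]
As in Step~3, $\super>P+dr/4$ on the bottom and the right side of a box $\mathcal B$ of the same form. Fix $\eta>0$ with $z+\eta<C$ and $\varphi B(z+2\eta-\mu)<\kappa$ at $c_\star$. Take $r$ so small that $P<z+\eta/2$ on $\mathcal B$ and, for large $N$, all columns of $\mathcal B$ satisfy
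\[
a_i\ge a,\qquad\varphi_iN\Delta_i(z+2\eta-\mu_i)\le\kappa,\qquad K_1|\sigma_i-\sigma|\le d/10 .
\]
Define $\Gamma$ and $\hat e$ from the lower plane by the formulas of Step~3, and put $D=\Gamma-y$. W.h.p., $D$ is nonpositive in the first round and the last column, $\Gamma/N\le z+\eta$, and no action moves by more than $\eta$ in one round.

If $\beta^{k+1}_i\ge z+\eta$, then $D^{k+1}_i\le0$. Otherwise $\beta^{k+1}_i<C$ and $\beta^k_i\le z+2\eta$. Every gap $g$ of $\Gamma$ exceeds $\rho$, so in this case $f^k_i(g)\le\kappa/g=f_\rho(g)$, and the defect is at least $\hat e^k_i$. Thus $D$ satisfies \eqref{eq:recursion} with the array $-\hat e$, and $\cL(-\hat e)\le Ndr/5+o_P(N)$. It follows that $\super(t_\star,c_\star)\ge z+dr/4$, a contradiction.

\emph{Step 5: conclusion.} By Steps~2--4 and Lemma~\ref{lem:comparison}, $\sub\le\super$. So $\beta=\sub=\super$ is a continuous solution from $b$, and Lemma~\ref{lem:comparison} shows that there is no other. Applying (F) and its analogue to $\beta\pm\varepsilon$ on $[0,T]\times[0,1]$ gives the uniform convergence.
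\end{proof}

%=====================================================================
\section{Proofs for Section~\ref{sec:longrun}}\label{app:longrun}
%=====================================================================

\begin{proof}[Proof of Theorem~\ref{thm:longrun}]
\emph{Step 1: the slope of $\beta^\theta$.} Taking $x=c$ in \eqref{eq:rest} gives $\beta^\theta\ge\mu$. Since $\Omega$ is decreasing, $\beta^\theta\le\mu+w=C$. In particular $\beta^\theta$ is continuous at $1$. On $[0,1)$ put
\[
\Phi(x)=\int_0^x\Omega\,d\mu-\int_0^x\frac{\Omega\theta}A,\qquad S(c)=\sup_{c\le x<1}\Phi(x),
\]
so that $\Omega\,(\beta^\theta-\mu)=S-\Phi$. The function $S$ is finite, continuous and weakly decreasing. It is locally constant where $S>\Phi$, that is, where $\beta^\theta>\mu$. Integration by parts gives
\[
\Omega(c)\beta^\theta(c)=S(c)+\mu(0)+\int_0^c\Bigl(\mu\,\Omega'+\frac{\Omega\theta}A\Bigr).
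\]
Since $\Omega'=-\Omega B/A$, the upper right Dini derivative of $\beta^\theta$ is at most
\[
u^\theta=\frac{B(\beta^\theta-\mu)+\theta}{A}\le\frac{Bw+\theta}A .
\]
Where $\beta^\theta>\mu$, the function $\beta^\theta$ is differentiable with derivative $u^\theta>0$. Wherever $u^\theta>0$,
\begin{equation}\label{eq:shift}
F(c,\beta^\theta+x,u^\theta)=-\frac{\varphi B}{u^\theta}\,x\qquad(x\in\R).
\end{equation}

\emph{Step 2: proof of (a).} The set $\{w\ge\varepsilon\}$ is a nonempty compact subset of $[0,1)$, so $\Psi=\Psi(\varepsilon)>0$. Let $E(t)=\varepsilon+R\,\e^{-\Psi t}$, which satisfies $E'\ge-\Psi E$. Recall that $F(c,z,u)$ is weakly increasing in $u$ when $z\ge\mu(c)$.
\begin{itemize}
\item Let $\psi$ touch $U_+=\min\{C,\beta^\theta+E\}$ from below with $\psi_c>0$. Then $U_+<C$ at the contact point, so $w>E\ge\varepsilon$ there. Moreover $\psi_t=E'$, and $\psi_c\le u^\theta$ by Step~1. By \eqref{eq:shift}, $F(c,U_+,\psi_c)\le-\Psi E\le\psi_t$.
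\item Let $\psi$ touch $U_-=\max\{\mu,\beta^\theta-E\}$ from above at a point where $U_->\mu$. Then $w\ge\beta^\theta-\mu>E$, $\psi_t=-E'$ and $\psi_c\ge u^\theta>0$. By \eqref{eq:shift}, $F(c,U_-,\psi_c)\ge\Psi E\ge\psi_t$.
\end{itemize}
So $U_+$ is a supersolution and $U_-$ is a subsolution. At $t=0$ they equal $C$ and $\mu$. Lemma~\ref{lem:comparison} places every solution between them, which is the bound in (a). The same two computations with $E\equiv0$ use only $F(c,\beta^\theta,u^\theta)=0$ and show that $\beta^\theta$ is a solution. The bound excludes any other time-independent solution.

\emph{Step 3: proof of (b).} By (a), choose $T$ such that the solutions from the feasible strategies $\mu$ and $C$ are within $\varepsilon/2$ of $\beta^\theta$ for all $t\ge T$. Let $k_T=\lceil T/h\rceil$ and $k\ge k_T$. In round $k-k_T$, start two further runs from the vectors $(\mu_i)$ and $(C,\dots,C)$, with the errors of the original run. By Lemma~\ref{lem:round}(a), they enclose $\beta^k$. Their laws after $k_T$ rounds depend on neither $k$ nor $\beta^0$. By Theorem~\ref{thm:limit}, both are then within $\varepsilon$ of $\beta^\theta$ w.h.p.

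\emph{Step 4: proof of (c).} The weak inequality follows from \eqref{eq:star} and \eqref{eq:rest}. Let $\theta(c)>0$ and $\mu(c)<C$, so that $M=\int_c^1\Omega\,d\mu>0$. Choose $x_0\in(c,1)$ with $\int_c^{x_0}\Omega\,d\mu\le M/2$. The supremum in \eqref{eq:rest} is at most $\max\{M/2,\ M-\int_c^{x_0}\Omega\theta/A\}<M$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:auction}]
(a) With $v=1-c$, formula \eqref{eq:rent} reads
\[
Q(v)\bigl(v-\alpha^\theta(v)\bigr)=\max_{0\le x\le v}\int_x^v(Q-\theta).
\]
Since $Q$ is increasing, the maximum equals $\int_0^v(Q-\theta)^+$. It vanishes exactly when $Q(v)\le\theta$, and $Q(1)=1$. Theorem~\ref{thm:longrun}(b) gives the claim.

(b) The slope of $\alpha^\theta$ is $1$ where $Q<\theta$ and $(Q'(v-\alpha^\theta)+\theta)/Q>0$ where $Q>\theta$. So the highest value wins, and total surplus is the same as in equilibrium. By (a), a bidder of value $v$ earns $\int_0^v\min\{Q,\theta\}$ less than in equilibrium. Taking the expectation over $v$ and summing over the $n$ bidders gives the formula.

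(c) Here $\Delta_i=1/N$ and $R=1$, so \eqref{eq:cfl} holds for $\ell\le1$, and $Nhs^2=\theta$. Take $T$ from Theorem~\ref{thm:longrun}(b). If no $\ell_0$ and $N_0$ existed, there would be a sequence with $\ell\to0$ and $N\to\infty$ along which that theorem fails.
\end{proof}

%=====================================================================
\section{Proofs for Section~\ref{sec:threshold}}\label{app:threshold}
%=====================================================================

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
(a) \emph{Idea.} We magnify by $1/(hs^2)$ instead of $N$. On this scale the repulsion between neighbors is very strong whenever their order is reversed. This alone lets a random plane of positive slope sink at any prescribed speed. The plane spans only $o(N)$ columns.

\emph{Step 1: the scale.} Put $\nu=1/(hs^2)$. Then $\nu\to\infty$, $\nu/N\to0$, $\delta=Nh\,\nu/N\to0$ and $\sigma_i=\varphi_i$. By the Markov property, it suffices to treat the round $k_1=\lceil t_0/h\rceil$, uniformly in the initial vector. Let $\eta=\varepsilon/4$ and $z=\mu(c)+3\eta$. We may assume that $z<C$.

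\emph{Step 2: the barrier.} Put
\[
a=\varphi_+\norm A,\quad V=\frac{C+\eta-z}{t_0},\quad\lambda=2(a+V),\quad\sigma=\varphi(c),\quad\kappa=\frac{\sigma^2}2,\quad g_0=\frac{\sigma^2}\lambda .
\]
Since $(\kappa+\sigma^2)/\lambda=\frac32g_0$, we can fix $\rho$ such that the upper plane has slope $\bar g>g_0$. Choose $L>t_0$ with $(\bar g-g_0)L\ge R$, and let $J=\lceil L\nu\rceil$ and $i_0=\lfloor Nc\rfloor$. For large $N$ we have $k_1\le J/\delta$. The types of the columns $i_0,\dots,i_0+J$ all tend to $c$. Build the upper plane from the errors in these columns, and set
\[
\Gamma^k_{i_0+j}=\nu(C+\eta)+\gamma^k_j-g_0\,j+\Bigl(a+\frac\lambda2\Bigr)k\delta\qquad(0\le j\le J,\ 0\le k\le k_1).
\]
By Lemma~\ref{lem:planes}(a), uniformly on this box,
\[
\frac{\Gamma^k_{i_0+j}}\nu=C+\eta-Vkh+(\bar g-g_0)\frac j\nu+o_P(1).
\]
So w.h.p.\ $\Gamma/\nu\ge C$ for $k=0$ and for $j=J$, and $\Gamma/\nu\ge z-\eta$ everywhere. By Lemma~\ref{lem:round}(c), w.h.p.\ no action in the box moves by more than $\eta$ in one round.

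\emph{Step 3: the comparison.} Put $D=y-\Gamma$. If $\beta^{k+1}_i\le z-\eta$, then $D^{k+1}_i\le0$. Otherwise, for large $N$, we have $\beta^{k+1}_i>\mu_i$ and $\beta^k_i-\mu_i\ge\eta/2$. We claim that in this case
\[
f^k_i(g-g_0)\ge f_\rho(g)-\frac\lambda2\qquad(g\in\R).
\]
For $g\le g_0$, the left side is at least $\varphi_i\eta/(2\ell)$, which exceeds $\kappa/\rho$ for large $N$. For $g>g_0$, the right side is at most $\kappa/g_0-\lambda/2=0$. This proves the claim.

The gaps of $\Gamma$ are those of $\gamma$ minus $g_0$. So in this case the defect of $\Gamma$ is at most $q^k_{i-i_0}+(\sigma_i-\sigma)\sqrt\delta\,\zeta^k_i$, and $D$ satisfies \eqref{eq:recursion} with this array. Since $\max|\sigma_i-\sigma|\to0$ on the box, Lemmas~\ref{lem:passage} and~\ref{lem:planes}(b) give $D\le o_P(\nu)$. Hence $\beta^{k_1}_{i_0}\le z+o_P(1)$. None of these estimates depends on the initial vector.

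(b) If $Nhs^2\to0$, the noise load is $0$, and Theorem~\ref{thm:longrun}(b) applies. Otherwise pass to a subsequence along which $Nhs^2$ tends to some $x\in(0,\infty]$. If $x<\infty$, the algorithm settles along this subsequence at $\beta^\theta$ with $\theta=x\varphi$, and $\beta^\theta(0)<\beta^*(0)$ by Theorem~\ref{thm:longrun}(c). If $x=\infty$, the action of type $0$ tends to $\mu(0)$ by part (a), and $\mu(0)<\beta^*(0)$ by \eqref{eq:star} and $R>0$. In neither case does the algorithm settle at $\beta^*$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:common}]
Let $d_k=\max_i(\beta^k_i-\check\beta^k_i)$, which is nonnegative because of the column $i=N$. By Lemma~\ref{lem:round}(a), the noisy update exceeds the error-free one by at most $d_k+h\xi^k$ before projection. The projection is weakly increasing and $1$-Lipschitz, so
\[
d_{k+1}\le\max\{0,\ d_k+h\xi^k\}.
\]
With $M_k=h\sum_{j<k}\xi^j$ and $d_0=0$, this gives $d_k\le2\max_{j\le k}|M_j|$. The same bound holds for $\check\beta-\beta$. Doob's inequality gives $\E\max_{kh\le T}|M_k|\le2\sqrt{Ths^2}$.
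\end{proof}

\end{document}
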